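# Identifying Shared Thoughts with One Spare Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that exchange latent thoughts need a guarantee that the thoughts recovered from their states are the true ones. Zheng et al. (2025) give such a guarantee for smooth, invertible, sparse estimators, under a support condition that links the estimator to the unknown truth. We remove that condition for generic generating functions. Shared thoughts are separated from private inputs as soon as the joint state has one spare coordinate and each agent's decoder uses inputs that another's does not. The decoder need only be continuous: it need not be differentiable, invertible, sparse, or of the right dimension. No agent's state has to determine its own thoughts, and for densely connected agents the threshold is sharp. Minimizing the number of agent–thought links then recovers who holds which thought, and yields a consistent autoencoder. For smooth invertible estimators, we classify the possible solutions for every dependency pattern. This gives a necessary and sufficient condition for identifying any set of thoughts under any sparsity constraint. It also corrects the earlier guarantee for private thoughts, which is false as stated.

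## 1 Introduction

Collaboration depends on knowing what the participants have in common. For language-model agents, Zheng et al. (2025) propose to read this from the agents' internal states. They model those states as an unknown function of latent thoughts, some shared and some private, and estimate the thoughts with a sparse autoencoder.

Their guarantee assumes that certain derivatives of the estimator do not cancel. This cannot be checked without the true model, and a sparsity penalty rewards precisely such cancellations. The assumption remains in the extension by Zheng et al. (2026). Li et al. (2026) avoid it, but require each agent's state to determine that agent's thoughts locally. This leaves a basic question:

<p align="center"><i>How much must the agents' states reveal before their shared thoughts can be identified?</i></p>

We answer it by counting. A decoder that ignores some of its inputs produces many repeated values on a large grid of inputs. A generic generating function can account for only a limited number of repetitions, unless the underlying thoughts repeat as well.

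**Contributions:** *Theoretically*, we show that one spare coordinate suffices to separate shared thoughts (Thm. 1), that this is sharp (Prop. 2), and that it identifies the sharing structure and the number of thoughts (Thm. 3). We correct the guarantee for private thoughts (Thm. 2). For the estimators of earlier work, we determine exactly what is generically identifiable, for every pattern and sparsity constraint (Thms. 4 and 5).

*Practically*, we give an autoencoder objective that is consistent without knowledge of the true sparsity level (Thm. 6). The paper contains no experiments.

## 2 Problem Formulation

**Data-generating process.** We fix a communication round. A *box* is a product of open, possibly unbounded, intervals. The thoughts $Z$ have a positive density on a box $\mathcal Z\subseteq\mathbb R^n$ and may be dependent. The joint state is

$$H=f(Z)\in\mathbb R^m,$$

where $f$ is a $C^1$ embedding. Its coordinates are partitioned among at least two agents. Agent $a$ owns the set $R_a$, of size $d_a$.

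**The structure of thoughts.** Let $B$ be the nonzero pattern of the Jacobian $J_f$. Coordinate $r$ *reads* the nonempty set $S_r=\{i:B_{ri}=1\}$. Write

$$S_A=\bigcup_{r\in A}S_r,\qquad S^{(a)}=S_{R_a},\qquad \mathrm{Ch}(T)=\{r:S_r\cap T\ne\emptyset\}.$$

A nonempty set $F$ of agents shares the thoughts $T_F=\bigcap_{a\in F}S^{(a)}$. The agents are *dense* if $S_r=S^{(a)}$ whenever $r\in R_a$.

Since $J_f$ has rank $n$, we always have $|\mathrm{Ch}(T)|\ge |T|$. We say that $B$ has a *spare coordinate* if

$$|\mathrm{Ch}(T)|\ge|T|+1\quad\text{for every nonempty }T\subseteq[n].\tag{S}$$

**Example 1.** Two dense agents share $s\ge1$ thoughts and have $p_1,p_2\ge1$ private ones. Then (S) says that $d_1>p_1$, $d_2>p_2$ and $m\ge n+1$. This can hold when both agents have fewer coordinates than thoughts.

**Decoders.** A map *depends on input $j$ in a box* if it is nonconstant on some segment in that box parallel to axis $j$. It *depends only on* $M$ if it depends on no input outside $M$ in any box. For differentiable maps, this means that the partial derivatives outside $M$ vanish.

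A *decoder* is a continuous map $\hat f:\hat{\mathcal Z}\to f(\mathcal Z)$ on an open set $\hat{\mathcal Z}\subseteq\mathbb R^{\hat n}$, together with *masks* $M_a\subseteq[\hat n]$ such that $\hat f_{R_a}$ depends only on $M_a$. Put $M_F=\bigcap_{a\in F}M_a$. The true thoughts behind the decoder's output are given by

$$g=f^{-1}\circ\hat f .$$

A decoder *matches the data* if $\hat f(\hat Z)\overset d=H$ for some random $\hat Z$. It is *invertible* if it is a homeomorphism onto $f(\mathcal Z)$, and *regular* if it is also a $C^1$ embedding. Invertible decoders match the data and have $\hat n=n$. The estimators of Zheng et al. (2025, 2026) and Li et al. (2026) are regular.

## 3 Identifiability Theory

We first specify what generic means. We then treat shared thoughts (§3.1), private thoughts (§3.2), their structure (§3.3), and arbitrary sparsity constraints (§3.4). Proofs are in Appendix A.

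A *matching* is an injection $\mu:C\to[n]$, with $C\subseteq[m]$ and $\mu(r)\in S_r$. For $X\subset\mathcal Z$, let $X_S$ be its projection to the coordinates in $S$.

**Definition 1.** A $C^1$ map $f$ whose Jacobian vanishes outside $B$ is *free* if:

- **(F1)** For every matching, the minor of $J_f$ on rows $C$ and columns $\mu(C)$ is nonzero on a dense set.
- **(F2)** For every finite $X\subset\mathcal Z$ and every $A\subseteq[m]$,
$$\sum_{r\in A}\big(|X_{S_r}|-|f_r(X)|\big)\le\sum_{i\in S_A}|X_i|.$$

The left side of (F2) counts coincidences between values of $f$ at distinct arguments. The right side counts the real parameters available to arrange them.

Let $\mathcal F_B$ be the Banach space of $C^2$ maps on $\mathcal Z$ whose Jacobian vanishes outside $B$, with finite norm $|f(z^0)|+\sup\|Df\|+\sup\|D^2f\|$. Here $z^0$ is a fixed base point.

**Proposition 1 (Generic maps are free).** *Free maps form a residual, hence dense, subset of $\mathcal F_B$. Moreover, take any $C^1$ map whose Jacobian vanishes outside $B$, and any $\epsilon>0$. Add to each coordinate $r$ an independent centered Gaussian process in $z_{S_r}$ with kernel $\epsilon^2e^{-|x-x'|^2/2}$. The result is almost surely free.*

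### 3.1 Identifiability of *Shared* Thoughts

Call a decoder *distinctive* if, for all agents $a\ne b$ and all $r\in R_a$, the output $\hat f_r$ depends in every box on some input outside $M_b$. Call it *weakly distinctive* if this holds with the vector $\hat f_{R_a}$ in place of each $\hat f_r$.

**Theorem 1 (Separating the shared thoughts).** *Let $f$ be free and let (S) hold. Let $\hat f$ be a distinctive decoder, or a weakly distinctive one if the agents are dense. Then, for every nonempty set $F$ of agents, $g_{T_F}$ depends only on $M_F$.*

**Interpretation and discussion.** For two agents, changing a private input of the decoder never changes a true shared thought. For differentiable decoders, this is the separation $\partial Z_{\rm shared}/\partial\hat Z_{\rm private}=0$ sought in Theorem 1 of Zheng et al. (2025). Here it needs no support condition and no sparsity penalty, and it holds for noninvertible decoders of any dimension. The shared inputs may still carry additional information. Theorem 3 removes that excess.

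**Assumption.** Freeness and (S) concern only the truth, while distinctiveness concerns only the decoder. For an analytic decoder on a connected domain, distinctiveness says that certain partial derivatives are not identically zero. An injective decoder is weakly distinctive as soon as each agent has an input that belongs to no other mask.

**Proposition 2 (The spare coordinate is necessary).** *Suppose the agents are dense, no $S^{(a)}$ is contained in another, and each agent shares a thought with some other agent. If (S) fails, there is a nonempty open set of embeddings in $\mathcal F_B$ with the following property. Each has a regular, distinctive decoder with $M_a\subseteq S^{(a)}$ for all $a$, in which some mask is disjoint from all the others.*

### 3.2 Identifiability of *Private* Thoughts

Private thoughts are protected from the other agent's private inputs, but not always from the shared inputs.

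**Theorem 2 (The limits of private recovery).** *Let $a\ne b$ be agents and $P=S^{(a)}\setminus S^{(b)}$.*

1. *Under the hypotheses of Theorem 1, $g_P$ depends on no input in $M_b\setminus M_a$.*
2. *Suppose $\mathrm{Ch}(i)\subseteq\mathrm{Ch}(j)$ for some $i\in P$ and $j\in S^{(a)}\cap S^{(b)}$. Then every $f$ has a regular decoder whose Jacobian vanishes outside $B$ and for which $g_P$ depends on $|P|+1$ inputs.*

**Example 2.** On $\mathbb R^3$, let

$$H^{(1)}=\big(z_2,\;z_1z_2,\;z_1(z_2-1)\big),\qquad H^{(2)}=(z_2,z_3),$$

and take $g(\hat z)=(\hat z_1+\hat z_2,\hat z_2,\hat z_3)$. The map $f$ has a linear left inverse, and the gradients of each coordinate span its support. The matrix $J_g$ is constant, and $J_{\hat f}=J_fJ_g$ has pattern $B$. Thus the hypotheses of Theorem 2 of Zheng et al. (2025) hold. Its conclusion would make the private thought $z_1$ depend on one input, but it depends on two.

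This decoder even minimizes the number of nonzero Jacobian entries among regular decoders. Each product coordinate has a line as its critical set. A function of one input out of three has a critical set that is empty or contains a surface, so both products need two inputs.

**Interpretation and discussion.** The same example contradicts the symmetric-difference and complement clauses, taken together, of Theorem 1 of Zheng et al. (2026). The ambiguity is triangular, like the one Lachapelle et al. (2024) describe for mechanism sparsity. It is always present in Example 1. Section 3.4 gives the exact condition for private recovery.

### 3.3 The Structure of Thoughts

Call $\sum_a|M_a|$ the decoder's number of *links*.

**Theorem 3 (Recovering who holds which thought).** *Under the hypotheses of Theorem 1, suppose that $\hat f$ is locally Lipschitz and matches the data.*

1. *There is an injection $\pi:[n]\to[\hat n]$ with $\pi(S^{(a)})\subseteq M_a$ for all $a$.*
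2. *If the decoder has at most $\sum_a|S^{(a)}|$ links, then $M_a=\pi(S^{(a)})$ for all $a$. In particular, the masks use exactly $n$ inputs.*
3. *If it is also invertible, then each $\hat Z_{M_F}$ is a locally invertible function of $Z_{T_F}$ alone. This function is injective if $\hat{\mathcal Z}$ is a box.*

**Interpretation and discussion.** Suppose $S_r\not\subseteq S^{(b)}$ whenever $r\notin R_b$. By (F1), $f$ is then itself a distinctive decoder. Minimizing links over the decoders in Theorem 3 therefore recovers the sharing structure, without knowing $n$ or the true number of links. Part 3 applies both to an agent's full set of thoughts and to its shared subset. Private thoughts are thus recovered locally once the shared ones are held fixed.

### 3.4 Arbitrary Patterns and Sparsity Constraints

We now drop (S) and distinctiveness, and consider all regular decoders.

A *pivot* is a matching $\mu:C\to[n]$, possibly empty, with $|S_r|\ge2$ for all $r\in C$. It describes the change of variables that replaces thought $Z_{\mu(r)}$ by the observed coordinate $H_r$. Draw arrows $j\to\mu(r)$ for $r\in C$ and $j\in S_r\setminus\{\mu(r)\}$. Let $\mathrm{an}(T)$ consist of $T$ and its ancestors in this graph. Define the pattern $B^\mu$ by its rows:

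$$S_r^\mu=\begin{cases}\{\mu(r)\},&r\in C,\\ \mathrm{an}(S_r),&r\notin C.\end{cases}$$

A *mixing* is a list of sets $L_1,\dots,L_n\subseteq[n]$ such that $\pi(i)\in L_i$ for some permutation $\pi$. Write $L(T)=\bigcup_{i\in T}L_i$.

**Theorem 4 (Classifying the decoders).** *Let $f$ be free and $\hat f$ regular. Every nonempty open subset of $\hat{\mathcal Z}$ contains a box in which, for some pivot and mixing,*

$$\hat f_r\text{ depends exactly on }L(S_r^\mu),\qquad g_i\text{ depends exactly on }L(\mathrm{an}(i))\tag{1}$$

*for all $r$ and $i$. Conversely, there is a nonempty open set $\mathcal U\subset\mathcal F_B$ of embeddings such that, for every $f\in\mathcal U$, every pivot and every mixing, some regular decoder satisfies (1) in all boxes.*

A *sparsity constraint* is a family $\mathcal A$ of patterns closed under deleting ones and permuting columns. The proofs of Zheng et al. (2025) use the *row-wise* constraint: no row has more ones than the same row of $B$. Zheng et al. (2026) use the *total* constraint $\|\hat B\|_0\le\|B\|_0$.

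Call $T\subseteq[n]$ *identifiable under $\mathcal A$* if $g_T$ depends on only $|T|$ inputs, for every free embedding $f$ and every regular decoder with pattern in $\mathcal A$. Let $B^\mu[i,j]$ be obtained from $B^\mu$ by adding $j$ to every row that contains $i$.

**Theorem 5 (The exact criterion).** *A set $T$ is identifiable under $\mathcal A$ if and only if every pivot with $B^\mu\in\mathcal A$ satisfies*

$$\mathrm{an}(T)=T\qquad\text{and}\qquad B^\mu[i,j]\notin\mathcal A\quad\text{for all }i\in T,\ j\notin T.$$

*If the condition fails, recovery fails for every $f\in\mathcal U$.*

**Corollary 1.** *Let $\mathcal A$ be the row-wise or total constraint. The pattern $B$ is recovered up to column permutation, for all free embeddings, if and only if no nonempty pivot has $B^\mu\in\mathcal A$. In that case every $T_F$ is identifiable, and $S^{(a)}\setminus S^{(b)}$ is identifiable if and only if the obstruction in Theorem 2(2) is absent.*

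**Corollary 2.** *In Example 1, put $e_a=d_a-p_a$, $q_a=s+p_a-1$ and $\Sigma=p_1q_1+p_2q_2$. The shared thoughts are identifiable under the total constraint if and only if*

$$e_a>\Sigma\quad\text{and}\quad e_ap_b>\Sigma+sq_b\qquad\text{for }(a,b)=(1,2),(2,1).$$

### 3.5 Discussion on Theoretical Contribution

The span and support conditions of Zheng et al. (2025, 2026) force the estimated pattern to contain a column permutation of $B$. They therefore fail for any decoder that is strictly sparser than the truth. In Example 1, such a decoder exists for every $f\in\mathcal U$: match one coordinate to a private thought. On this open set, the earlier theorems do not apply to any minimizer of the $\ell_0$ penalty.

Corollary 1 recovers their conclusions on shared thoughts and structure, assuming only freeness, for every pattern where both conclusions hold generically. Theorem 5 decides the remaining patterns.

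For a numerical comparison, take Example 1 with $s=p_1=p_2=100$ and $d_1=d_2$.

| Estimator | Coordinates per agent |
|---|---|
| All regular decoders within the total $\ell_0$ budget (exact, Cor. 2) | 39,901 |
| Regular decoders within the link budget (required by Li et al., 2026, Thm. 3.1) | 200 |
| Weakly distinctive Lipschitz decoders with fewest links (Thm. 3; sharp by Prop. 2) | 151 |

## 4 A Consistent Autoencoder for Thought Communication

Distinctiveness can be enforced by the architecture. Suppose $n$ is known. Consider $\kappa$-Lipschitz encoders $e:\mathbb R^m\to\mathbb R^n$ and $\kappa$-Lipschitz maps $\hat f:\mathbb R^n\to\mathbb R^m$ whose masks give each agent an input of its own. Given i.i.d. states $H_1,\dots,H_k$ and tolerances $0\le\varepsilon_k\to0$, choose any solution of

$$\min\sum_a|M_a|\quad\text{subject to}\quad\frac1k\sum_{l=1}^k\|H_l-\hat f(e(H_l))\|^2\le\varepsilon_k.\tag{2}$$

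**Theorem 6 (Consistency).** *Suppose the agents are dense, each has a thought held by no other agent, and (S) holds. Let $f$ be free, with $f$ and $f^{-1}$ both $\kappa$-Lipschitz. Then, almost surely:*

1. *For all large $k$, the masks chosen in (2) equal the sets $S^{(a)}$ up to a common permutation.*
2. *After translating the encoders, every subsequence has a further subsequence along which each shared code $e_{M_F}\circ f$ converges locally uniformly to a locally invertible function of $z_{T_F}$ alone.*

## 5 Related Works

**Sparse decoders.** Our closest predecessors are Zheng et al. (2025, 2026) and Li et al. (2026). The theorem of Li et al. needs more coordinates than Theorem 3, but needs neither freeness nor distinctiveness. Extracting a permutation from an invertible Jacobian is a step we take from Lachapelle et al. (2022) and Zheng et al. (2022). Other sufficient conditions use anchor or unique-child variables (Moran et al., 2022; Kim and Zhou, 2026), or a pointwise sparsity gap (Matthes et al., 2025).

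**Multiple views.** Shared blocks are identified by von Kügelgen et al. (2021), Lyu et al. (2022) and Yao et al. (2024) when each view is an invertible function of its latents. Here only the joint state is invertible.

**Generic functions.** Condition (F1) adapts the matching property of Hoffman and McCormick (1984). Condition (F2) is modeled on the Hrushovski-style predimension inequalities for generic functions (Zilber, 2002; Koiran, 2005). Proposition 1 uses standard polynomial perturbations, as in Sauer et al. (1991). Deducing functional form from few values on a grid is in the spirit of Elekes and Rónyai (2000).

## 6 Conclusion

For generic generating functions, one spare coordinate suffices to identify shared thoughts, and pivots describe exactly when sparsity succeeds. Several *limitations* remain. The states are noiseless. Freeness excludes some special maps, including most linear models, and we have not tested it on language-model states. Theorem 6 gives no rate, and the general criterion in Theorem 5 can involve exponentially many pivots.

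## References

- G. Elekes and L. Rónyai (2000). A combinatorial problem on polynomials and rational functions. *J. Combin. Theory A* 89.
- A. J. Hoffman and S. T. McCormick (1984). A fast algorithm that makes matrices optimally sparse. *Progress in Combinatorial Optimization*.
- D. S. Kim and Q. Zhou (2026). Identification of nonlinear and dependent latent factor structure through clique search. arXiv:2609.32926.
- P. Koiran (2005). The limit theory of generic polynomials. *Logic Colloquium '01*.
- S. Lachapelle et al. (2022). Disentanglement via mechanism sparsity regularization. arXiv:2107.10098.
- S. Lachapelle et al. (2024). Nonparametric partial disentanglement via mechanism sparsity. arXiv:2401.04890.
- X. Li, K. Zhang and Y. Zheng (2026). Where latents belong and how they flow. arXiv:2610.23074.
- Q. Lyu, X. Fu, W. Wang and S. Lu (2022). Understanding latent correlation-based multiview learning and self-supervision. arXiv:2106.07115.
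- S. Matthes, Z. Han and H. Shen (2025). Mechanistic independence. arXiv:2509.22196.
- G. E. Moran, D. Sridhar, Y. Wang and D. M. Blei (2022). Identifiable deep generative models via sparse decoding. arXiv:2110.10804.
- T. Sauer, J. A. Yorke and M. Casdagli (1991). Embedology. *J. Stat. Phys.* 65.
- J. von Kügelgen et al. (2021). Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*.
- D. Yao et al. (2024). Multi-view causal representation learning with partial observability. arXiv:2311.04056.
- Y. Zheng, I. Ng and K. Zhang (2022). On the identifiability of nonlinear ICA: sparsity and beyond. arXiv:2206.07751.
- Y. Zheng, Z. Zhao, Z. Li, Y. Xie, M. Gao, L. Zhang and K. Zhang (2025). Thought communication in multiagent collaboration. arXiv:2510.20733.
- Y. Zheng, Z. Li, S. Fan, A. G. Wilson and K. Zhang (2026). Diverse dictionary learning. arXiv:2604.17568.
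- B. Zilber (2002). A theory of a generic function with derivations. *Contemp. Math.* 302.

## Appendix A: Proofs

We repeatedly use two classical results. By *Hall's theorem*, a finite family of sets has distinct representatives if every $k$ of them cover at least $k$ elements. By *invariance of domain*, a continuous injection from an open subset of $\mathbb R^k$ into $\mathbb R^k$ is open.

### A.1 Proof of Proposition 1

Let $V_\ell\subset\mathcal F_B$ be the finite-dimensional space of maps whose $r$th coordinate is $e^{-|z_{S_r}|^2/2}$ times a polynomial in $z_{S_r}$ of degree at most $\ell$. Fix any $C^1$ map $f^0$ whose Jacobian vanishes outside $B$.

*Condition (F1).* Fix a matching and a rational point of $\mathcal Z$. The corresponding minor of $J_{f^0+p}$ is a polynomial in $p\in V_1$. It is not identically zero, because the permitted entries of $J_p$ at that point can be prescribed arbitrarily. Its zero set is therefore null.

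*Condition (F2).* A *type* consists of:

- a set $A\subseteq[m]$ and positive integers $k_i$ for $i\in S_A$;
- a nonempty set $\Xi\subseteq\prod_{i\in S_A}[k_i]$;
- for each $r\in A$, a partition of $\Xi_{S_r}$ into $c_r$ classes.

Put $v=\sum_i k_i$ and $w=\sum_r(|\Xi_{S_r}|-c_r)$. Let $\Theta\subset\mathbb R^v$ be the open set of choices of $k_i$ distinct, labeled values for each thought $i\in S_A$. A choice $\theta$ turns $\Xi$ into a point configuration.

A map *realizes* the type if, for some $\theta$, its $r$th coordinate is constant on each class, for every $r\in A$. Comparing each member of a class with a representative expresses this as $w$ equations $\Phi(f,\theta)=0$. A map that violates (F2) realizes a type with $w>v$.

Fix such a type and take $\ell=|\Xi|$. By polynomial interpolation, $p\mapsto\Phi(p,\theta)$ maps $V_\ell$ linearly onto $\mathbb R^w$ for every $\theta$. Hence

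$$\{(p,\theta):\Phi(f^0+p,\theta)=0\}$$

is a $C^1$ manifold of dimension $\dim V_\ell+v-w<\dim V_\ell$. Its projection to $V_\ell$ is null.

*Conclusion.* Exhaust each $\Theta$ by compact sets. The nonfree maps are then covered by countably many sets that are closed under locally uniform $C^1$ convergence. Each meets every translate of some $V_\ell$ in a null set. Each is therefore nowhere dense in $\mathcal F_B$, which proves the first claim.

The Gaussian process has the expansion

$$\epsilon\, e^{-|x|^2/2}\sum_\alpha\xi_\alpha x^\alpha/\sqrt{\alpha!},$$

with independent standard normal $\xi_\alpha$. The series is almost surely entire. Conditioning on the coefficients of degree above $\ell$ shows that each exceptional set has probability zero. ∎

### A.2 Two counting lemmas

**Lemma 1.** *Take finitely many continuous maps on a box. There is a sub-box $W$, and a set $D(\phi)$ for each map $\phi$, such that $\phi$ depends exactly on $D(\phi)$ in every sub-box of $W$.*

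*Moreover, for any set $J$ of inputs and any $N$, there is a grid $G=\prod_jG_j\subset W$, with $|G_j|=N$ for $j\in J$ and $|G_j|=1$ otherwise, such that for all $\phi$ and $x,x'\in G$,*

$$\phi(x)=\phi(x')\iff x_{D(\phi)}=x'_{D(\phi)}.$$

*Proof.* Shrinking a box cannot create a dependence. Choosing $W$ to minimize the total number of dependences proves the first claim. The implication from right to left then holds throughout $W$.

Treat the grid values $t_{j,l}$ as parameters, and let $t_u=(t_{j,u_j})_j$ be the point with multi-index $u$. Suppose $u_j\ne u'_j$ for some $j\in D(\phi)$. The set of parameters with $\phi(t_u)=\phi(t_{u'})$ is closed. If it contained a box, we could vary $t_{j,u_j}$ there while keeping $t_{u'}$ fixed. Then $\phi$ would not depend on $j$ in the box swept out by $t_u$, a contradiction.

These finitely many sets are thus nowhere dense. Choose parameters outside all of them, with distinct values on each axis. ∎

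**Lemma 2.** *If $f$ is free and (S) holds, then every coordinate $r$ and every finite $X\subset\mathcal Z$ satisfy*

$$|X_{S_r}|\le\sum_{r'=1}^m|f_{r'}(X)|.$$

*Proof.* By (S) and Hall's theorem, there is an injection $\tau:[n]\to[m]\setminus\{r\}$ with $i\in S_{\tau(i)}$. Since $|X_i|\le|X_{S_{\tau(i)}}|$, we get $\sum_i|X_i|\le\sum_{r'\ne r}|X_{S_{r'}}|$. Substitute this into (F2) with $A=[m]$. ∎

### A.3 Proof of Theorem 1

It suffices to show that $g_{S_r}$ depends only on $M_a$ whenever $r\in R_a$. Set $R=\{r\}$ in the distinctive case and $R=R_a$ in the dense case. In both cases, $\hat f_R$ is a function of $g_{S_r}$.

Suppose $g_{S_r}$ depends on some $j\notin M_a$ in a box $V\times I$, where $I$ is the interval of input $j$. Let $N=m+1$. A nonconstant continuous map on an interval takes infinitely many values. So there are $v_0\in V$ and $t_1,\dots,t_N\in I$ for which the values $g_{S_r}(v_0,t_l)$ are distinct. Shrink $V$ around $v_0$ until the sets $g_{S_r}(V\times\{t_l\})$ are pairwise disjoint.

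On $V\times I$, the map $\hat f_R$ is a function of $v$ alone. Lemma 1 gives a sub-box $V'\subseteq V$ in which it depends exactly on some set $J$, and a grid $G\subset V'$ of $N^{|J|}$ points on which it is injective. Distinctiveness in $V'\times I$ gives $J\not\subseteq M_b$ for every $b\ne a$.

Let $X=g(G\times\{t_1,\dots,t_N\})$. The map $g_{S_r}$ separates points with different $t_l$, by the choice of $V$. It also separates points with the same $t_l$, because $\hat f_R$ does. Hence

$$|X_{S_r}|=N^{|J|+1}.$$

Agent $a$ ignores input $j$, and every other agent ignores an input in $J$. So $|f_{r'}(X)|\le N^{|J|}$ for every $r'$. Lemma 2 now gives $N\le m$, a contradiction. ∎

### A.4 Proof of Theorem 2

Part 1 is Theorem 1 with $F=\{a\}$.

For part 2, let $g_i(\hat z)=\hat z_i+\hat z_j$ and $g_l(\hat z)=\hat z_l$ for $l\ne i$. Put $\hat f=f\circ g$ on $g^{-1}(\mathcal Z)$. This adds column $i$ of $J_f$ to column $j$. Since $\mathrm{Ch}(i)\subseteq\mathrm{Ch}(j)$, no entry outside $B$ is created. The map $g_P$ depends on $P\cup\{j\}$. ∎

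### A.5 Proof of Theorem 3

By Theorem 1, $g_i$ depends only on $K_i=\bigcap_{a:\,i\in S^{(a)}}M_a$. The inverse of a $C^1$ embedding is locally Lipschitz, so $g$ is too.

Suppose $|\bigcup_{i\in T}K_i|<|T|$ for some $T$. On each of countably many boxes covering $\hat{\mathcal Z}$, the map $g_T$ is a locally Lipschitz function of fewer than $|T|$ variables. Its image is therefore null. But $g_T(\hat Z)\overset d=Z_T$ has a density, a contradiction.

Hall's theorem now gives an injection with $\pi(i)\in K_i$. This proves part 1, and part 2 follows by counting.

For part 3, put $T=T_F$, $M=M_F=\pi(T)$ and $h=g^{-1}$. Fix $z\in\mathcal Z$. In a box around $h(z)$, hold the inputs in $M$ fixed and vary the other $n-|T|$. Then $g_T$ stays equal to $z_T$, so $g_{T^c}$ is injective in the varying inputs. By invariance of domain, its values cover a neighborhood of $z_{T^c}$.

Thus $h_M(z_T,\cdot)$ is locally constant. Its domain is a box, so it is constant, and $h_M(z)=\psi(z_T)$ for a continuous $\psi$. In any box, $g_T$ is a function of $\hat z_M$, and this function is a local left inverse of $\psi$. It is a global left inverse if $\hat{\mathcal Z}$ is a box. ∎

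### A.6 Proof of Theorem 4

For a pivot $\mu$, let $y^\mu(z)$ have coordinate $f_r(z)$ at position $\mu(r)$, and coordinate $z_i$ at every unmatched position $i$. Write $Q=J_{y^\mu}$. An off-diagonal entry $Q_{ij}$ can be nonzero only if $j\to i$. If $Q$ is invertible, then $Q^{-1}$ is a polynomial in $Q$, so

$$\text{row }i\text{ of }Q^{-1}\text{ is supported in }\mathrm{an}(i).\tag{3}$$

*Choosing the box.* The finitely many minors in (F1) are simultaneously nonzero on a dense open set. Inside the given open set, choose a box that $g$ maps into it. Apply Lemma 1 to all $g_i$ and $\hat f_r$ to obtain a box $W$. Put

$$D_i=D(g_i),\qquad E_r=D(\hat f_r),\qquad U_r=\bigcup_{i\in S_r}D_i.$$

Then $E_r\subseteq U_r$. Let $C=\{r:E_r\ne U_r\}$ be the set of coordinates where a cancellation occurs. If $S_r=\{i\}$, then $\partial_if_r\ne0$ on $g(W)$, so $E_r=D_i$. Hence $|S_r|\ge2$ for all $r\in C$.

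*Matching the cancellations.* Fix $J$ and a nonempty $A\subseteq\{r\in C:U_r=J\}$. Let $\beta$ be the number of $i\in S_A$ with $D_i=J$. Every other $i\in S_A$ has $D_i\subsetneq J$.

Take the grid $G$ of Lemma 1 for $J$, with $N>m+n$, and let $X=g(G)$. For $r\in A$ and $i\in S_A$,

$$|X_{S_r}|=N^{|J|},\qquad|f_r(X)|\le N^{|J|-1},\qquad|X_i|=N^{|D_i|}.$$

Dividing (F2) by $N^{|J|-1}$ gives $|A|(N-1)\le\beta N+n$. Since $N>m+n$, it follows that $|A|\le\beta$.

Apply Hall's theorem for each $J$. Different sets $J$ use disjoint sets of thoughts. We obtain a pivot $\mu:C\to[n]$ with $D_{\mu(r)}=U_r$.

*Finding the mixing.* Put $L_{\mu(r)}=E_r$, and $L_i=D_i$ for unmatched $i$. Row $i$ of $QJ_g$, the Jacobian of $y^\mu\circ g$, is supported in $L_i$. This matrix is invertible, since $\det Q$ is, up to sign, one of the minors in (F1). A nonzero term of its determinant shows that $L$ is a mixing.

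An arrow $j\to\mu(r)$ gives $D_j\subseteq U_r=D_{\mu(r)}$. Also $L_j\subseteq D_j$ for every $j$. Hence $L(\mathrm{an}(i))\subseteq D_i$. The reverse inclusion follows from $J_g=Q^{-1}(QJ_g)$ and (3).

Finally, $E_r=L_{\mu(r)}$ for $r\in C$, and $E_r=U_r=L(\mathrm{an}(S_r))$ for $r\notin C$. This proves (1).

*The converse.* For each mixing, fix an invertible matrix $\Lambda$ whose row $i$ is positive on $L_i$ and zero elsewhere. A small perturbation of a permutation matrix will do.

Consider a linear map $f(z)=\Gamma z$ with $\Gamma$ supported in $B$. For each pivot and mixing, we want the following to be nonzero:

- $\det Q$;
- $(Q^{-1}\Lambda)_{ij}$ for $j\in L(\mathrm{an}(i))$;
- $(\Gamma Q^{-1}\Lambda)_{rj}$ for $j\in L(S_r^\mu)$.

These are rational functions of $\Gamma$, and none vanishes identically. To see this, set $\Gamma_{r,\mu(r)}=1$, set the other permitted entries of matched rows to a small negative number, and set those of unmatched rows to $1$. By the Neumann series, $Q^{-1}$ is nonnegative, with row $i$ positive exactly on $\mathrm{an}(i)$. A matched row $r$ of $\Gamma Q^{-1}$ is the unit vector at $\mu(r)$. All the remaining products involve nonnegative entries, so nothing cancels.

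There are finitely many pivots and mixings, and a generic $\Gamma$ has rank $n$. Choose one $\Gamma$ of rank $n$ that meets all the requirements. Let $\mathcal U$ be a small ball around it in $\mathcal F_B$.

For $f\in\mathcal U$, the Jacobian is uniformly close to $\Gamma$. Since $\mathcal Z$ is convex, $f$ and all the $y^\mu$ are bi-Lipschitz embeddings. Put

$$g(\hat z)=(y^\mu)^{-1}(\Lambda\hat z),\qquad\hat f=f\circ g.$$

Then $J_g=Q^{-1}\Lambda$ and $J_{\hat f}=J_fQ^{-1}\Lambda$. The listed entries remain nonzero everywhere. All other entries vanish, by (3) and because $\hat f_r(\hat z)=(\Lambda\hat z)_{\mu(r)}$ for matched $r$. ∎

### A.7 Proof of Theorem 5

*Sufficiency.* Take a box from Theorem 4, and relabel the inputs so that $i\in L_i$ for all $i$. The decoder's pattern contains $B^\mu$, so $B^\mu\in\mathcal A$. If $j\in L_i$, it also contains $B^\mu[i,j]$. The hypothesis therefore gives $L(T)=T$ and $\mathrm{an}(T)=T$. By (1), $J_{g_T}$ has at most $|T|$ nonzero columns in this box.

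Such boxes have dense union, so by continuity the bound holds at every point. Since $J_{g_T}$ has rank $|T|$, it has exactly $|T|$ nonzero columns everywhere. A nonzero column stays nonzero nearby, so the set of these columns is locally constant. It is constant because $\hat{\mathcal Z}$, being homeomorphic to $\mathcal Z$, is connected.

*Necessity.* Let $f\in\mathcal U$ and $B^\mu\in\mathcal A$. If $\mathrm{an}(T)\ne T$, take $L_l=\{l\}$ for all $l$. If $B^\mu[i,j]\in\mathcal A$ with $i\in T$ and $j\notin T$, take the same mixing except for $L_i=\{i,j\}$. In either case, Theorem 4 gives a decoder with pattern in $\mathcal A$ for which $g_T$ depends on more than $|T|$ inputs. By Proposition 1, $\mathcal U$ contains free maps. ∎

### A.8 Proofs of the corollaries

*Corollary 1.* A nonempty pivot reduces the size of some row, so $B^\mu$ is not a column permutation of $B$. It is realized on $\mathcal U$, which proves necessity. If only the empty pivot has its pattern in $\mathcal A$, then by (1) the decoder's pattern contains a column permutation of $B$. The constraint forces equality.

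In that case $B[i,j]\in\mathcal A$ exactly when $\mathrm{Ch}(i)\subseteq\mathrm{Ch}(j)$. This is impossible if some agent holds $i$ but not $j$. Both remaining claims follow from Theorem 5. ∎

*Corollary 2.* Write $b$ for the agent other than $a$. Suppose a pivot matches $u_a$ coordinates of agent $a$ to private thoughts and $c_a$ to shared ones. The change in the number of ones is

$$\Delta=-\sum_a(u_a+c_a)q_a+\sum_{a:\,c_b>0}(d_a-u_a-c_a)p_b.$$

The shared set equals its set of ancestors exactly when $c_1=c_2=0$.

If $c_1=c_2=0$, passing to $B^\mu[i,j]$, with $i$ shared and $j$ private to $b$, adds $d_a-u_a$ ones. The total change is smallest at $u=(p_1,p_2)$, where it equals $e_a-\Sigma$. These pivots therefore satisfy Theorem 5 exactly when $e_1,e_2>\Sigma$.

Assume this. It remains to decide whether $\Delta>0$ for all other pivots. Since $e_a>\Sigma\ge s$, we can always take $u=(p_1,p_2)$, and this minimizes $\Delta$. If only $c_b$ is positive, the minimum is at $c_b=s$ and equals $e_ap_b-\Sigma-sq_b$. This gives the second condition.

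If both $c_1$ and $c_2$ are positive, assume by symmetry that $p_1\ge p_2$. Then

$$\Delta\ge(e_2p_1-\Sigma-sq_1)+(e_1-sp_1).$$

The first term is positive by the second condition. The second is positive because $e_1>\Sigma\ge sp_1$. ∎

### A.9 Proof of Proposition 2

The hypotheses give $|S^{(a)}|\ge2$ for every agent. Since (S) fails, some nonempty $T$ has $|\mathrm{Ch}(T)|=|T|$. Hall's theorem gives a bijective pivot $\mu:\mathrm{Ch}(T)\to T$. Because the agents are dense, $\mathrm{Ch}(T)$ consists of all coordinates of some nonempty set $F$ of agents.

For $f\in\mathcal U$, take the decoder of Theorem 4 with $L_i=\{i\}$. An agent outside $F$ reads no matched thought, so its mask is $S^{(a)}$, which is disjoint from $T$. An agent in $F$ has mask $\mu(R_a)\subseteq S^{(a)}\cap T$, which is disjoint from every other mask.

Each output of an agent in $F$ depends on an input in no other mask. Each output of an agent $a\notin F$ depends on all of $S^{(a)}$, which is contained in no other mask. The decoder is therefore distinctive. ∎

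### A.10 Proof of Theorem 6

Extend $f$ continuously to the closed box, and then to $\mathbb R^n$ by coordinatewise projection onto that box. This preserves its masks and its Lipschitz constant. By Kirszbraun's theorem, $f^{-1}$ extends to a $\kappa$-Lipschitz map on $\mathbb R^m$. This pair is feasible in (2), so every solution $(e_k,\hat f_k)$ has at most $\sum_a|S^{(a)}|$ links.

Almost surely, every open ball with rational center and radius that meets $f(\mathcal Z)$ receives a positive limiting fraction of the samples. Work on this event. In each such ball, the smallest reconstruction error at a sample tends to zero. The maps $x\mapsto\hat f_k(e_k(x))-x$ are $(\kappa^2+1)$-Lipschitz, so they tend to zero at every $x\in f(\mathcal Z)$.

Fix $x_0\in f(\mathcal Z)$, and translate the latent space so that $e_k(x_0)=0$. Then $\hat f_k(0)\to x_0$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence with constant masks that converges locally uniformly to a pair $(e,\hat f)$. The limit respects these masks and satisfies $\hat f\circ e\circ f=f$.

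Thus $e\circ f$ is injective. By invariance of domain, it is a homeomorphism onto an open set $\hat{\mathcal Z}$, on which $\hat f$ is an invertible Lipschitz decoder. This decoder is weakly distinctive: varying an agent's own input must change the output, and it can change only that agent's output.

Theorem 3 shows that the masks are correct and that each $e_{M_F}\circ f$ is a locally invertible function of $z_{T_F}$. This proves part 2. If the masks were wrong for infinitely many $k$, the same argument applied to those $k$ would give a contradiction. This proves part 1. ∎
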